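# The Quadratic Gaussian Three-Terminal Interactive Source Coding Problem to Within Two Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three nodes observe scalar, jointly Gaussian memoryless sources with nonsingular covariance. They talk over a noiseless broadcast channel until each can estimate the other two sources with prescribed mean-squared errors. Between two Gaussian nodes interaction is useless. We ask what it is worth among three. For every such covariance and all six distortion levels, we give an explicit polyhedron that contains the rates of every code, whatever its number of rounds. Each point of this polyhedron becomes achievable with no interaction once two bits per sample are added to each rate. The cut-set bound, in contrast, can be loose by an unbounded amount. We also solve two high-resolution limits exactly. In one of them, a two-way exchange is overheard by a node that has no side information and wants one of the two sources. There interaction strictly lowers the sum-rate, by an amount that can approach half a bit.

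## I. Introduction

### A. Motivation and related works

Nodes that share a broadcast medium can adapt each message to what they have already heard. Kaspi [1] determined what two nodes can achieve in this way, and Ma and Ishwar [2] showed that the saving can be arbitrarily large. For jointly Gaussian sources under squared error, however, two nodes save nothing. The Wyner–Ziv rate already equals the rate needed when the encoder knows the decoder's source [3], so one simultaneous exchange is optimal.

Rey Vega, Piantanida and Hero [4] posed the three-node problem, which has three rates and six distortion constraints. They gave a general inner bound for finite alphabets and solved five special cases. Each of these has a lossless requirement or a Markov chain among the sources. Exact Gaussian results for related three-node networks assume a Markov chain [5], [6], a single decoder [7]–[9], or a single encoder [10]. Constant-gap results are known for some non-interactive problems with a single decoder [11], [12]. We know of no characterization, exact or approximate, that allows an arbitrary covariance and all six constraints.

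This paper asks: *how much is interaction worth among three Gaussian terminals?* The two-node argument gives no answer, because it depends on the cut-set bound being tight. A third node also opens new possibilities, such as relaying a description or combining two descriptions in one message.

### B. Main contributions

**General rate-distortion region.** Theorem 1 determines the whole region to within two bits per node. The outer bound holds for any number of rounds and any fixed speaking order, and the matching codes are non-interactive. Interaction is therefore worth at most two bits per node. The outer bound has two families of inequalities with no cut-set counterpart, and omitting either makes the gap unbounded.

**Special cases.** We obtain asymptotically exact results in two settings.

1. Every node demands some source at high resolution, and every source is so demanded (Theorem 2). Here the value of interaction vanishes.
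2. Two nodes exchange their sources at high resolution, while a third node without side information wants one of them at a fixed distortion (Theorem 3). Here interaction strictly helps, and the speaking order matters.

Section II states the problem and Section III the general result. Section IV relates it to known cases, Section V treats the special cases, Section VI gives examples, and Section VII concludes. Theorem 1 is proved in the appendices.

*Notation.* Logarithms are binary, $[x]^+=\max\{x,0\}$, $\log^+x=[\log x]^+$ and $\mathbf 1=(1,1,1)$. The indices $(i,j,k)$ denote a permutation of $(1,2,3)$. We write $\mathrm{mmse}(X|S)$ for the minimum mean-squared error, per component when $X$ is a vector. A *description of $X$ at SNR $s$* is $X+Z$, where $Z\sim\mathcal N(0,1/s)$ is fresh independent noise.

## II. Problem formulation

Node $i$ observes $X_i^n$. The samples are independent copies of a zero-mean Gaussian triple $(X_1,X_2,X_3)$ with positive definite covariance. Node $k$ must estimate $X_i^n$ with per-letter mean-squared error at most $D_{ki}\in(0,\infty]$. The six levels form the vector $\mathbf D$.

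**Definition 1 (Interactive code).** A code has a fixed finite list of speakers $\kappa(1),\kappa(2),\dots$ and messages
$$J_l=f_l\big(X^n_{\kappa(l)},J^{l-1}\big)$$
with values in finite sets $\mathcal J_l$. Node $k$ forms its estimates from $X_k^n$ and the transcript $J=(J_1,J_2,\dots)$. The rate of node $i$ is $\frac1n\sum_{l:\kappa(l)=i}\log|\mathcal J_l|$. The code is *non-interactive* if each node sends one message, which depends on its own source only.

**Definition 2 (Rate-distortion regions).** A vector $\mathbf R$ belongs to $\mathcal R(\mathbf D)$ if, for every $\varepsilon>0$, some code has rates at most $R_i+\varepsilon$ and distortions at most $D_{ki}+\varepsilon$. Restricting to non-interactive codes defines $\mathcal R^{\rm ni}(\mathbf D)$.

*Remark 1.* Both regions are closed and convex. The $K$-round regions of [4] lie between them, for every $K$ and every ordering.

We rescale the sources and the distortions so that
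$$\operatorname{Var}(X_i|X_jX_k)=1\quad\text{for every } i .$$
The inverse covariance matrix then has unit diagonal. Denote its $(i,j)$ entry by $-\rho_k$. Given $X_k$, the sources $X_i$ and $X_j$ have correlation $\rho_k$ and a common variance $w_k=1/(1-\rho_k^2)$. Define angles $\theta_k,\varphi_k\in(0,\pi/2]$ by
$$\cos\theta_k=|\rho_k|,\qquad d_k\triangleq\min\{D_{ki},D_{kj},w_k\}=w_k\sin^2\varphi_k ,$$
and put
$$\beta_k=\sqrt{w_k}\,\sin\min\{\theta_k+\varphi_k,\pi/2\}. \tag{1}$$
Our bounds depend on the nine numbers
$$a_k=\tfrac12\log w_k=I(X_i;X_j|X_k),\qquad b_k=\log\beta_k,\qquad p_i=\tfrac12\log^+\frac1{\min\{D_{ji},D_{ki}\}}. \tag{2}$$
Since $\sin\theta_k=w_k^{-1/2}$, and $\sin\min\{x+y,\pi/2\}\le\sin x+\sin y$ for $x,y\in[0,\pi/2]$,
$$1\le\beta_k\le\min\big\{\sqrt{w_k},\,1+\sqrt{d_k}\big\}. \tag{3}$$

## III. Bounds on the Rate-Distortion Region

We begin with an informal picture in the spirit of the binary expansion model of [11]. It is not used in the proofs. The digits of $X_i$ after the binary point are known to node $i$ alone, which must spend about $p_i$ bits on them. The digits before the point are tied together by a linear relation, so a node can obtain them from either of the others. Node $k$ lacks these digits from position $a_k$ downwards and needs them down to position $b_k$. The region is governed by the way the three intervals $[b_k,a_k]$ overlap.

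**Theorem 1 (Two-bit characterization).** *Let $\mathcal O(\mathbf D)$ be the set of $\mathbf R$ for which the numbers $r_i=R_i-p_i$ satisfy, for every permutation $(i,j,k)$,*
$$r_i\ge0, \tag{4}$$
$$r_i+r_j\ge a_k-b_k, \tag{5}$$
$$r_1+r_2+r_3\ge a_k-b_i-\log\big(1+2^{\,b_k-a_i}\big), \tag{6}$$
$$2r_i+r_j+r_k\ge a_j+a_k-b_i-\max\{b_j,b_k\}-\tfrac32 . \tag{7}$$
*Then, for every positive definite covariance and every $\mathbf D\in(0,\infty]^6$,*
$$\mathcal O(\mathbf D)+2\cdot\mathbf 1\ \subseteq\ \mathcal R^{\rm ni}(\mathbf D)\ \subseteq\ \mathcal R(\mathbf D)\ \subseteq\ \mathcal O(\mathbf D). \tag{8}$$

The outer bound is proved in Appendix B and achievability in Appendix C. Appendix A collects the auxiliary results.

*Remark 2.* When $a_k\ge a_i$ and $b_k\ge b_i$, the right side of (6) is within one bit of the length of $[b_i,a_i]\cup[b_k,a_k]$. Inequality (7) reflects a different obstruction. If nodes $j$ and $k$ both learn much about $X_i$, that knowledge is either public or a secret shared by the two. Publishing it takes transmissions that are useless to node $i$. Enlarging the shared secret requires node $i$ to speak.

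*Remark 3.* The converse uses auxiliary noisy copies of the sources, as Ozarow did [13]. It combines them with the message-by-message accounting used for secret key agreement [14], [15]. In particular, the proof of (5) parallels the auxiliary-terminal bound of Gohari and Anantharam [15]. The codes use Berger–Tung layers and, in one regime, a modulo layer in the tradition of [16], [17].

## IV. Known Cases and Related Work

*1) Two terminals [1], [3].* Let $X_3$ be independent of $(X_1,X_2)$, and let only $D_{12}$ and $D_{21}$ be finite. Then (5)–(7) follow from (4), and $\mathcal O(\mathbf D)$ is the exact region $R_i\ge p_i$.

*2) One decoder or one encoder [7]–[10].* If only node 3 has demands, $\mathcal R^{\rm ni}(\mathbf D)$ is a Gaussian two-encoder region of the kind found in [7], [8]. Interaction between the encoders of the related CEO problem is studied in [9]. If only one node transmits, we have the Heegard–Berger problem [10]. In their own settings these exact results are sharper than Theorem 1.

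*3) Two terminals with a helper [5].* The Gaussian region is known when the helper speaks once, at the start, and the sources form a Markov chain with the helper at one end. Theorem 1 removes both conditions and lets the helper have its own demands, at the price of the gap.

*4) Lossless exchange [4], [14].* When every node must recover every discrete source, the cut-set bound is tight and interaction is useless. Theorem 2 is a high-resolution counterpart, just as [18] is for the Slepian–Wolf theorem.

## V. Exact Results at High Resolution

### A. Three encoders and three decoders at high resolution

Let $\mathcal P(\mathbf D)$ be the set of $\mathbf R$ with $r_i\ge0$ and $r_i+r_j\ge I(X_i;X_j|X_k)$ for all $(i,j,k)$.

**Theorem 2.** *Let $0<\epsilon<1$. Suppose that $\min\{D_{ki},D_{kj}\}\le\epsilon$ for every node $k$, and $\min\{D_{ji},D_{ki}\}\le\epsilon$ for every source $i$. Then*
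$$\mathcal P(\mathbf D)+\tfrac12\log\tfrac1{1-\epsilon}\cdot\mathbf 1\subseteq\mathcal R^{\rm ni}(\mathbf D)\subseteq\mathcal R(\mathbf D)\subseteq\mathcal P(\mathbf D)-\tfrac12\log(1+\sqrt\epsilon)\cdot\mathbf 1 .$$

*Remark 4.* The three cyclic demands $D_{12}=D_{23}=D_{31}=\epsilon$ thus cost asymptotically as much as all six demands at level $\epsilon$.

*Proof.* For the direct part take $\mathbf R\in\mathcal P(\mathbf D)$. Each node describes its source to both others at SNR $s=1/\epsilon-1$. By Lemmas 2 and 3, it suffices that each rate be at least $\frac12\log(2+s)$ and each pair of rates sum to at least $a_k+\log(1/\epsilon)$. The rates $r_i+\frac12\log\frac{1+\epsilon}{\epsilon}$ qualify. By (11), all errors are now at most $\epsilon/(1-\epsilon^2)$. Lemma 4 meets the demands with an additional rate $p_i+\frac12\log\frac{\epsilon}{1-\epsilon^2}$, which gives the stated total.

The converse follows from (4) and (5), since $b_k\le\log(1+\sqrt\epsilon)$ by (3). ∎

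### B. A two-way exchange overheard by a third node

Let $X_3$ be independent of $(X_1,X_2)$. Let $X_1$ and $X_2$ have correlation $\cos\theta$, so that each has variance $w=1/\sin^2\theta$. The only demands are
$$D_{12}=D_{21}=\epsilon,\qquad D_{32}=w\sin^2\varphi .$$
Without the last demand, the least sum-rate would be $\log(1/\epsilon)$ for $\epsilon\le1$. Let $E(\epsilon)$ and $E^{\rm ni}(\epsilon)$ be the infima of $R_1+R_2-\log(1/\epsilon)$ over $\mathcal R(\mathbf D)$ and $\mathcal R^{\rm ni}(\mathbf D)$. They measure the price of serving the listener.

**Theorem 3.** *For fixed $\theta,\varphi\in(0,\pi/2)$,*
$$\lim_{\epsilon\to0}E(\epsilon)=-\log\sin\min\{\theta+\varphi,\pi/2\}, \tag{9}$$
*and one round in the order $1\to2$ attains this limit. For all sufficiently small $\epsilon$,*
$$E^{\rm ni}(\epsilon)=-\tfrac12\log\big(1-\cos^2\theta\cos^2\varphi\big), \tag{10}$$
*and one round in the order $2\to1$ does no better.*

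*Remark 5.* Since $\cos(\theta+\varphi)<\cos\theta\cos\varphi$, the value (9) is always strictly below (10). It is zero exactly when $D_{32}\ge\rho_3^2\operatorname{Var}X_2$, and then the listener is asymptotically served for free. For $\theta=\varphi\le\pi/4$ the difference is
$$\tfrac12\log\frac{4\cos^2\theta}{1+\cos^2\theta},$$
which tends to $1/2$ as $\theta\to0$.

*Remark 6.* Once node 2 knows $X_1$, it faces Kaspi's one-encoder problem with an informed encoder [19]. The Gaussian case of that problem is due to Perron, Diggavi and Telatar [20], and the second message below is of that type. The new content of (9) is that no interactive code does better.

*Proof.*

*1) Direct part of (9).* Write $X_1=G_1/\sin\theta$ and $X_2=G_1\cot\theta+G_2$, with $G_1,G_2$ independent standard Gaussians. Fix $\psi$ with $\theta<\psi<\min\{\theta+\varphi,\pi/2\}$. Choose $\lambda$ so that $X_2-\lambda X_1=G_1\cot\psi+G_2$.

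Node 1 sends node 2 a description $U$ of $X_1$ at SNR $1/\epsilon-1$. This takes rate $\frac12\log(1/\epsilon)$ and gives distortion $\epsilon$. Node 2 then broadcasts
$$V=X_2-\lambda U+Z,\qquad Z\sim\mathcal N(0,\epsilon),$$
at rate $I(V;X_2U)=\frac12\log(\operatorname{Var}V/\epsilon)$. Node 1 forms $V+\lambda U=X_2+Z$, which has distortion $\epsilon$.

As $\epsilon\to0$, $V$ tends in $L^2$ to $G_1\cot\psi+G_2$. This variable has variance $1/\sin^2\psi$ and makes the angle $\psi-\theta<\varphi$ with $X_2$. So node 3 is satisfied for small $\epsilon$, and the excess rate tends to $-\log\sin\psi$. Now let $\psi$ increase to its upper limit.

*2) Converse of (9).* This is (5) with $k=3$, because $p_1=p_2=\frac12\log(1/\epsilon)$ for small $\epsilon$.

*3) Direct part of (10).* Node 1 acts as before. Node 2 describes $X_2$ to both others at SNR $s=1/D_{32}-1/w$, at rate $\frac12\log(w/D_{32})$. It then lowers the error of node 1 from $1/(1+s)$ to $\epsilon$. The excess rate is $\frac12\log\frac{w}{D_{32}(1+s)}$, which equals (10).

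*4) Converse of (10).* We use the notation of Appendix B. Suppose that node 2 finishes speaking before node 1 starts. Every non-interactive code can be arranged this way. Let $X_1'=X_2\cos\theta+Z'$ with fresh standard Gaussian noise $Z'$. Then
$$\begin{aligned}
r_1+r_2&\overset{(a)}\ge L_1(X_2X_3)+L_2(X_1X_3)\\
&\overset{(b)}\ge L_1(X_1'X_3)+L_2(X_1'X_3)\\
&\overset{(c)}\ge I(J;X_1'|X_3)\overset{(d)}\ge\tfrac12\log\frac{w}{1+D_{32}\cos^2\theta},
\end{aligned}$$
where

- step (a) is (13);
- step (b) uses (P2) for the first term. The second term is unchanged, because the messages involved are functions of $(X_2,X_3)$, and $(X_1',X_2,X_3)$ has the law of $(X_1,X_2,X_3)$;
- step (c) uses (P1) and (P3);
- step (d) uses the Gaussian maximum-entropy bound.

The last expression equals (10). ∎

## VI. Discussion

### A. Examples

Let $X_2=X_1+X_3+Z$, where $X_1,X_3,Z$ are independent and $Z$ has unit variance. Let $w\to\infty$ and $a=\frac12\log w$. All statements below hold up to bounded terms, which absorb the normalization. In both examples $p_i=0$, and unlisted distortions are infinite.

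*1) Inequality (6) is needed.* Take $\operatorname{Var}X_1=w^2$, $\operatorname{Var}X_3=w$, $D_{12}=1$ and $D_{32}=w$. Then
$$(a_1,a_2,a_3)=(a,a,2a),\qquad (b_1,b_2,b_3)=(0,a,a).$$
The cut-set bound, which merges the nodes on each side of a cut, asks only for $R_2+R_3\ge a$ and $R_1+R_2\ge a$. It allows the sum-rate $a$. Inequalities (4), (5) and (7) allow the point $(a/2,a,0)$. By (6), the sum-rate is at least $2a$.

Now add the demand $D_{21}=1$, so that $b_2=0$. The point $(a,a,0)$ satisfies (4)–(7). Nodes 1 and 2 thus use only their Wyner–Ziv rates, yet node 3 receives $a$ bits that both of them already knew. The modulo layer of Appendix C accomplishes this.

*2) Inequality (7) is needed.* Take $\operatorname{Var}X_1=\operatorname{Var}X_3=w$, $D_{12}=1$ and $D_{21}=D_{31}=\sqrt w$. Then every $a_k$ equals $a$, and $(b_1,b_2,b_3)=(0,a/2,a/2)$. The point $(0,a/2,a/2)$ satisfies (4)–(6) but violates (7) by $a/2$.

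### B. Non-Gaussian sources

With two nodes and squared error, Zamir's rate-loss bound [21] limits the value of interaction to half a bit per node for any source. With three nodes no source-independent bound exists.

To see this, let $X_3$ encode two independent uniform $m$-bit integers. Let $X_1$ be an independent fair bit, and let $X_2$ be the integer that it selects. Suppose node 1 wants $X_2$ with vanishing error. Interaction achieves $(1,0,m)$. In a non-interactive code with message $J_3$ from node 3, pairing each selection pattern with its complement gives
$$H(X_2^n|X_1^nJ_3)\ge\tfrac12H(X_3^n|J_3).$$
Fano's inequality then forces $2R_2+R_3\ge2m$.

## VII. Summary

We determined the rate-distortion region of three scalar Gaussian terminals to within two bits per node, for any number of rounds. We also solved two high-resolution limits exactly. Let $c^*$ be the least constant such that $\mathcal R(\mathbf D)+c^*\mathbf 1\subseteq\mathcal R^{\rm ni}(\mathbf D)$ for all nonsingular covariances and all $\mathbf D$. Theorem 1 and Remark 5 show that
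$$\tfrac14\le c^*\le2 .$$
The value of $c^*$ and the exact region remain open. So does the analogue of (9) when the listener wants both sources.

## Appendix A: Gaussian descriptions and related results

**Lemma 1.** *Let $U$ describe $X$ at SNR $s$, and let $\mathrm{mmse}(X|S)\le v$. Then*
$$h(U|S)\le\tfrac12\log2\pi e\big(v+\tfrac1s\big),\qquad I(U;X|S)\le\tfrac12\log(1+sv),\qquad \mathrm{mmse}(X|SU)\le\frac v{1+sv}.$$
*The same bounds hold per component for vectors.*

These are the usual maximum-entropy and linear-estimation bounds.

Our codes consist of finitely many *stages*. Before a stage, node $k$ holds $S_k$, made up of $X_k$ and the descriptions it has generated or decoded.

**Lemma 2 (Berger–Tung coding with side information [22], [23]).** *Draw new descriptions $U_1,U_2,U_3$, some possibly constant, from $\prod_i p(u_i|s_i)$. Let $\mathcal A_k$ be the set of other nodes whose new descriptions node $k$ is to decode. Rates $q_1,q_2,q_3$ suffice for this stage if*
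$$\sum_{i\in\mathcal B}q_i\ge I\big(U_{\mathcal B};S_{\mathcal B}\,\big|\,S_kU_{\mathcal A_k\setminus\mathcal B}\big)\qquad\text{for all }k\text{ and }\mathcal B\subseteq\mathcal A_k .$$
*After the last stage, the total rates and the distortions $\mathrm{mmse}(X_i|S_k)$ are achievable. The code is non-interactive if each description depends only on its sender's source and on descriptions generated by that sender.*

One random code serves all three decoders by the union bound. Stages are chained with the Markov lemma, as in [4, Appendices A and C]. Real-valued variables are handled by the standard quantization argument [23, Ch. 3]; all the rate expressions we use are finite.

Suppose node $k$ holds descriptions of $X_i$ and $X_j$ whose SNRs add up to $s_i$ and $s_j$, respectively. We say that it is at *level* $\tau=(1+s_i)(1+s_j)-1$.

**Lemma 3 (Levels).** *At level $\tau$,*
$$\mathrm{mmse}(X_i|S_k)\le\frac{1+\tau}{(1+s_i)(\tau+1/w_k)}\le\frac{1+1/\tau}{1+s_i}. \tag{11}$$
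*For new Gaussian descriptions that raise the level from $\tau$ to $\tau'$, the mutual information in Lemma 2 is at most*
$$\tfrac12\log\frac{1+w_k\tau'}{1+w_k\tau}. \tag{12}$$
*This expression is nondecreasing in $w_k$ and is at most $\frac12\log(\tau'/\tau)$.*

*Proof.* Given $X_k$ and the Gaussian descriptions, the inverse covariance of $(X_i,X_j)$ has diagonal $(1+s_i,1+s_j)$ and off-diagonal entry $-\rho_k$. Its determinant is $\tau+1/w_k$, which gives both formulas. Anything else held by node $k$ can only lower the two quantities, because the new noises are independent of it. ∎

**Lemma 4 (Final refinement).** *Suppose $\mathrm{mmse}(X_i|S_k)\le\max\{v,D_{ki}\}$ for both $k\ne i$. Then node $i$ can meet both demands on $X_i$ non-interactively, at rate $\frac12\log^+\big(v/\min_kD_{ki}\big)$.*

*Proof.* By Lemma 1, one description of rate $\frac12\log(v/v')$ lowers the error bound from $v$ to $v'$ at all decoders that satisfy the bound $v$. Ignore decoders with $D_{ki}\ge v$. Lower the bound to the larger remaining demand, and then, for the other decoder alone, to the smaller one. ∎

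## Appendix B: Proof of the outer bound

The quantities in (2) are continuous in $\mathbf D$. It therefore suffices to treat a code with rates at most $\mathbf R$ and distortions at most $\mathbf D$. In this appendix $X_i$ stands for $X_i^n$, and all entropies and mutual informations are divided by $n$.

### A. Two preliminary facts

**Lemma 5.** *For all $i\ne k$, $\mathrm{mmse}(X_i|X_kJ)\le\beta_k^2$.*

*Proof.* Work in the Hilbert space of random $n$-vectors with inner product $\frac1n\mathbb E\langle\cdot,\cdot\rangle$. The residuals $X_i-\mathbb E[X_i|X_k]$ and $X_j-\mathbb E[X_j|X_k]$ have norm $\sqrt{w_k}$ and span lines at angle $\theta_k$. Their squared distances from the subspace of functions of $(X_k,J)$ are the two errors in question. One error is at most $d_k$, so one line is within angle $\varphi_k$ of this subspace. The other is then within angle $\min\{\theta_k+\varphi_k,\pi/2\}$. ∎

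For a node $m$, define what its messages reveal about a random vector $Y$:
$$L_m(Y)=\sum_{l:\kappa(l)=m}I(J_l;Y|J^{l-1})\ge0 .$$
The chain rule and data processing give three properties.

- (P1) $L_1(Y)+L_2(Y)+L_3(Y)=I(J;Y)$.
- (P2) $L_m(Y')\le L_m(Y)$ if $Y'$ is a function of $Y$ and fresh noise.
- (P3) If $Y$ includes $X_m$, then $L_m(Y)=H_m$, where $H_m\triangleq\sum_{l:\kappa(l)=m}H(J_l|J^{l-1})\le R_m$.

### B. Individual rates

Both estimates of $X_i$ are functions of $(X_j,X_k,J)$, and $\operatorname{Var}(X_i|X_jX_k)=1$. The maximum-entropy bound, (P1) and (P3) give
$$p_i\le I(J;X_i|X_jX_k)=H_i-L_i(X_jX_k).$$
Hence
$$r_i\ge L_i(X_jX_k), \tag{13}$$
which proves (4).

### C. Pairs of rates

Put
$$\Delta_k=L_i(X_jX_k)-L_i(X_k)+L_j(X_iX_k)-L_j(X_k)\ge0 .$$
By (13), inequality (5) follows once we show
$$\Delta_k\ge a_k-b_k . \tag{14}$$

Take $k=3$, and drop this index from the angles. If $\theta+\varphi\ge\pi/2$, then $a_3=b_3$ and there is nothing to prove. Otherwise assume, by symmetry, that $d_3=D_{31}$. Let $U$ describe $X_1$ at SNR $s$. By (P1),
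$$I(J;U|X_3)-I(J;U|X_2X_3)=\sum_m\big[L_m(UX_3)-L_m(X_3)-L_m(UX_2X_3)+L_m(X_2X_3)\big].$$
By (P2) and (P3),

- the term $m=1$ is at most $L_1(X_2X_3)-L_1(X_3)$;
- the term $m=2$ is at most $L_2(X_1X_3)-L_2(X_3)$;
- the term $m=3$ is zero.

Lemma 1 gives $I(J;U|X_3)\ge\frac12\log\frac{1+sw_3}{1+sd_3}$. Also $I(J;U|X_2X_3)\le I(X_1;U|X_2X_3)=\frac12\log(1+s)$. With $t=1+sw_3$, we obtain
$$\Delta_3\ge\tfrac12\log\frac{t}{(\cos^2\varphi+t\sin^2\varphi)(\cos^2\theta+t\sin^2\theta)} .$$
Choose $t=\cot\theta\cot\varphi>1$. The right side becomes $-\log\sin(\theta+\varphi)=a_3-b_3$, proving (14).

For the remaining bounds take $i=1$ and define
$$F=L_1(X_2X_3)+L_2(X_1)+L_3(X_1).$$
Summing (13) over the nodes and using (14),
$$r_1+r_2+r_3\ge\Delta_1+F\ge a_1-b_1+F. \tag{15}$$

### D. Sum-rate

We prove (6) for $(i,k)=(1,3)$. Let $V$ describe $X_2$ at SNR $s$, and put
$$G=I(J;V|X_3)-\big[I(J;X_3|V)-I(J;X_3|X_2)\big]-I(J;V|X_1).$$
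By (P1),
$$G=\sum_m\big[L_m(V)-L_m(X_3)+L_m(X_2X_3)-L_m(X_2)+L_m(X_1)-L_m(VX_1)\big].$$
We bound the three terms separately.

- For $m=1$, we have $L_1(X_1)=L_1(VX_1)$ and $L_1(V)\le L_1(X_2)$. The term is at most $L_1(X_2X_3)$.
- For $m=2$, we have $L_2(X_2X_3)=L_2(X_2)$ and $L_2(V)\le L_2(VX_1)$. The term is at most $L_2(X_1)$.
- For $m=3$, we have $L_3(X_3)=L_3(X_2X_3)$, $L_3(V)\le L_3(X_2)$ and $L_3(X_1)\le L_3(VX_1)$. The term is at most zero.

Thus $G\le F$. On the other hand,
$$\begin{aligned}
I(J;V|X_3)&\overset{(a)}\ge\tfrac12\log\frac{1+sw_3}{1+s\beta_3^2},\\
I(J;X_3|V)-I(J;X_3|X_2)&\overset{(b)}\le I(X_2;X_3|V)\overset{(c)}\le\tfrac12\log\frac{1+sw_3}{sw_3},\\
I(J;V|X_1)&\le I(X_2;V|X_1)=\tfrac12\log(1+sw_1),
\end{aligned}$$
where

- step (a) uses Lemmas 1 and 5;
- step (b) uses $I(J;X_3|V)\le I(JX_2;X_3|V)=I(X_2;X_3|V)+I(J;X_3|X_2)$;
- step (c) uses $\operatorname{Var}(X_2|V)\le1/s$ and $\operatorname{Var}(X_2|VX_3)=w_3/(1+sw_3)$.

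Taking $s=1/(\beta_3\sqrt{w_1})$ gives
$$F\ge\tfrac12\log\frac{sw_3}{(1+s\beta_3^2)(1+sw_1)}=a_3-\log\big(2^{a_1}+2^{b_3}\big).$$
Together with (15), this is (6).

### E. Weighted sum-rate

Let $\beta=\max\{\beta_2,\beta_3\}$ and $Y=(X_2,X_3)$. Let $U$ describe $X_1$ at SNR $1/\beta^2$. By (P1)–(P3) and (13),
$$I(U;Y)-I(U;Y|J)=\sum_m\big[L_m(U)+L_m(Y)-L_m(UY)\big]\le F,$$
$$I(X_2;X_3|J)-I(X_2;X_3)=\sum_m\big[L_m(Y)-L_m(X_2)-L_m(X_3)\big]\le L_1(Y)\le r_1 .$$
Moreover,
$$\begin{aligned}
I(U;Y|J)&\le I(UX_2;X_3|J)+I(U;X_2|X_3J)\\
&=I(X_2;X_3|J)+I(U;X_3|X_2J)+I(U;X_2|X_3J).
\end{aligned}$$
The last two terms are at most $I(U;X_1|X_2J)$ and $I(U;X_1|X_3J)$. Each of these is at most $\frac12$ by Lemmas 1 and 5. Adding the three displays,
$$r_1+F\ge I(U;Y)-I(X_2;X_3)-1 .$$
Since $\beta\ge1$,
$$I(U;Y)=\tfrac12\log\frac{\operatorname{Var}X_1+\beta^2}{1+\beta^2}\ge I(X_1;Y)-\log\beta-\tfrac12 .$$
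The chain rule gives $I(X_1;Y)-I(X_2;X_3)=a_2+a_3-a_1$. Therefore
$$r_1+F\ge a_2+a_3-a_1-\max\{b_2,b_3\}-\tfrac32 .$$
Together with (15), this is (7). ∎

## Appendix C: Proof of achievability

Fix $\mathbf R\in\mathcal O(\mathbf D)$, and give node $i$ the budget
$$T_i=r_i+\tfrac32\ge\tfrac32 .$$
We show that these budgets suffice, without interaction, to bring both errors of every node $k$ down to $\max\{d_k,2\}$. Lemma 4 with $v=2$ then meets all demands at an extra rate of at most $p_i+\frac12$. The total rate is at most $R_i+2$.

It is enough for node $k$ to reach the level
$$\tau_k=\min\{1,6/\beta_k^2\}.$$
Indeed, by (11) and (3), its errors are then at most $\max\{2,\,1+(1+\sqrt{d_k})^2/6\}$. The second entry is below 2 when $d_k\le2$, and it is at most $d_k$ when $\sqrt{d_k}\ge7/5$.

There are two cases.

### A. First case: $b_k\le a_i+2$ for all $i\ne k$

Label the nodes so that $b_1\le b_2\le b_3$. Put $t_k=\frac12\log\tau_k$ and $\bar a_k=a_k+0.1$. Then $t_3\le t_2\le t_1\le0$ and $t_k\le1.3-b_k$. The logarithm in (6) is at most $\log5<2.33$. So (5)–(7) imply
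$$T_i+T_j\ge\bar a_k+t_k\quad\text{for all }(i,j,k), \tag{16}$$
$$T_1+T_2+T_3\ge\bar a_k+t_1+\tfrac34\quad\text{for }k=2,3, \tag{17}$$
$$2T_1+T_2+T_3\ge\bar a_2+\bar a_3+t_1+t_3 . \tag{18}$$

*1) Choice of levels.* Define
$$\mu=\min\{t_1,\ T_1+T_3-\bar a_2\},\qquad \nu=\mu-\big[\bar a_3+t_1-T_1-T_2\big]^+ .$$
By (16), $\mu\ge t_2$. If the bracket is zero, then $\nu=\mu\ge t_3$. Otherwise $\nu$ equals either $T_1+T_2-\bar a_3$ or $2T_1+T_2+T_3-\bar a_2-\bar a_3-t_1$. Then $\nu\ge t_3$ by (16) or (18).

*2) The code.* There are three stages.

- Every node describes its source to both others at the SNR $s$ given by $(1+s)^2-1=4^\nu$. All nodes reach level $4^\nu\ge\tau_3$.
- Node 3 sends a further description that raises nodes 1 and 2 to level $4^\mu\ge\tau_2$. By Lemma 3, rate $\mu-\nu$ suffices.
- Node 2 raises node 1 to level $4^{t_1}=\tau_1$. Rate $t_1-\mu$ suffices.

*3) Rates of the first stage.* The budgets left for the first stage are
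$$q_1=T_1,\qquad q_2=T_2-(t_1-\mu),\qquad q_3=T_3-(\mu-\nu).$$
For $k=2,3$, the value $q_k$ equals either $T_k$ or $T_1+T_2+T_3-\bar a_k-t_1$. Hence every $q_i\ge\frac34$, by (17). Also
$$q_i+q_j\ge\bar a_k+\nu .$$
For $k=1$ this is (16). For $k=2$ and $k=3$ it follows from the definitions of $\mu$ and $\nu$.

Since $4^\nu\le1$, the single-rate requirements of Lemma 2 are at most
$$\tfrac12\log(2+s)\le\tfrac12\log(1+\sqrt2)<\tfrac34 .$$
The requirement on the pair $(i,j)$ is $\frac12\log(1+w_k4^\nu)$. It is met because
$$1+w_k4^\nu\le4^{\,q_i+q_j}\big(\tfrac18+4^{-0.1}\big)<4^{\,q_i+q_j}.$$

### B. Second case: $b_k>a_i+2$ for some $i\ne k$

Label the nodes so that $k=3$ and $b_1\le b_2$. Changing the sign of $X_2$ if necessary, assume $\rho_3\ge0$. Let $w=\max\{w_1,w_2\}$ and $w_-=\min\{w_1,w_2\}$. Then $\sqrt{w_3}\ge\beta_3>4\sqrt{w_-}$.

*1) Parameters.* The inverse covariance is the Gram matrix of three unit vectors, and the $\theta_k$ are the angles between the lines they span. These angles obey the triangle inequality, and so do their sines. Thus $w_-^{-1/2}\le w^{-1/2}+w_3^{-1/2}$, which gives
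$$w<\tfrac{16}9w_-,\qquad\beta_3>3\sqrt w,\qquad\beta_3>4 . \tag{19}$$

Node 3 will receive a description of $X_1$ or of $X_2$ at SNR
$$\sigma=2/\beta_3^2-1/w_3>0 .$$
This is enough. By (11), (19) and (3), its errors are then at most
$$(1+\sigma)\beta_3^2/2\le1+\beta_3^2/2\le(\beta_3-1)^2\le d_3 .$$

Define
$$N_k=\tfrac12\log(1+w\tau_k)\ \ (k=1,2),\qquad N_3=\tfrac12\log(1+w_3\sigma)=a_3-b_3+\tfrac12 .$$
Then $N_1\ge N_2$. For $k=1,2$, (3) and (19) give $1+w\tau_k\le\frac{35}3w_k/\beta_k^2$, so $N_k\le a_k-b_k+1.8$. By (6) with $(i,k)=(1,3)$ and (19),
$$r_1+r_2+r_3\ge(a_1-b_1)+(a_3-b_3)-\log\tfrac43 .$$
Since $\log\frac43<0.42$, this and (5) imply
$$\begin{gathered}
T_2+T_3\ge N_1+\tfrac12,\qquad T_1+T_3\ge N_2+\tfrac12,\qquad T_1+T_2\ge N_3,\\
T_1+T_2+T_3\ge N_1+N_3+\tfrac53 .
\end{gathered} \tag{20}$$

*2) Transmission of node 3.* Node 3 spends its whole budget on a description $W$ of $X_3$, at the SNR $s_3$ given by $1+ws_3=4^{T_3}$. Both other nodes decode it. Note that $ws_3\ge7$.

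Suppose first that $T_3\ge N_2$. Then node 2 has reached level $\tau_2$. It raises node 1 to level at least $\tau_1$ at rate $[N_1-T_3]^+\le T_2$. By (20), nodes 1 and 2 together have at least $N_3$ left. Either can serve node 3 at rate $N_3$, and time-sharing divides this cost as required.

From now on let $m=N_2-T_3>0$. Define $s\in(0,1]$ by $(1+s_3)(1+s)=1+\tau_2$. Let $U_1$ and $U_2$ describe $X_1$ and $X_2$ at SNR $s$. Exchanging them brings nodes 1 and 2 to level $\tau_2$. Node 2 can then raise node 1 to level $\tau_1$ at rate $N_1-N_2$, by (12).

By (20), the remaining budgets $q_1=T_1$ and $q_2=T_2-(N_1-N_2)$ satisfy
$$q_1,q_2\ge m+\tfrac12,\qquad q_1+q_2\ge m+N_3+\tfrac53 . \tag{21}$$
It remains to exchange $U_1$ and $U_2$, and to serve node 3, within these budgets.

*3) The modulo layer.* For $k=1,2$, the variance of $X_{3-k}$ given $(X_k,W)$ is
$$g_k=\frac{1+s_3}{s_3+1/w_k}.$$
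Let $g=\max\{g_1,g_2\}$. Then
$$\tfrac12\log(1+sg)=m,\qquad \frac{g_k}g=\frac{ws_3+1}{ws_3+w/w_k}\ge\frac{8}{7+16/9}>0.9 .$$
Put $\Lambda=\sqrt{2\pi e(g+1/s)}$ and $C_k=U_k\bmod\Lambda$.

Let $\eta(v)$ be the differential entropy of a Gaussian variable of variance $v$ reduced modulo $\Lambda$. It does not depend on the mean. Reduction cannot increase differential entropy, so
$$\gamma\triangleq\log\Lambda-\eta(1/s)\ge m .$$
Also $I(C_k;X_k)\le\gamma$, since $h(C_k)\le\log\Lambda$.

We need two further estimates. First, let $f$ be the density of the reduced Gaussian with variance $v=g_k+1/s$. Since $4\pi^2v/\Lambda^2\ge1.8\pi/e>2.08$, Jensen's inequality and Parseval's identity give
$$\log\Lambda-\eta(v)\le\log\Big(\Lambda\int_0^\Lambda f^2\Big)=\log\sum_{z\in\mathbb Z}e^{-4\pi^2z^2v/\Lambda^2}<\log1.251<\tfrac13 .$$
Consequently
$$I(C_{3-k};X_{3-k}|X_kW)=\eta(g_k+1/s)-\eta(1/s)\ge\gamma-\tfrac13 . \tag{22}$$

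Second, $v_0\triangleq\operatorname{Var}(X_2-X_1|X_3)=2/(1+\rho_3)\le2$. Given $X_3$, the variable $(C_2-C_1)\bmod\Lambda$ is a reduced Gaussian of variance $v_0+2/s$. Hence
$$h(C_2|C_1X_3)-h(C_2|X_2)\le\eta(v_0+2/s)-\eta(1/s)\le\tfrac12\log(2+sv_0)\le1 . \tag{23}$$
The middle step is data processing. The difference of the two $\eta$ terms equals $I\big(A;(A+B)\bmod\Lambda\big)$, for independent Gaussians $A$ and $B$ of variances $v_0+1/s$ and $1/s$.

*4) The exchange.* Let $V$ describe $X_2$ at SNR $\sigma$. We use three stages.

- Node 1 sends $C_1$ to both other nodes at rate $\gamma$.
- Node 2 sends the pair $(C_2,V)$, as one description, to both other nodes. Node 1 needs rate at most $\gamma+\frac12\log(1+w\sigma)\le\gamma+\frac16$, since $w\sigma\le2/9$ by (19). Node 3 needs at most $N_3+1$, by (23). The larger of these two rates suffices.
- Nodes 1 and 2 send each other the integer parts $\lfloor U_1/\Lambda\rfloor$ and $\lfloor U_2/\Lambda\rfloor$. Each is drawn from its conditional law given the sender's source and residue.

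By (22), the last stage costs node 1 at most
$$I(U_1;X_1|X_2WC_1)=I(U_1;X_1|X_2W)-I(C_1;X_1|X_2W)\le m-\gamma+\tfrac13 .$$
The same bound holds for node 2. The other descriptions held by the decoders can only lower these rates.

Since $\gamma\ge m$, the total rates of nodes 1 and 2 in the exchange are at most
$$\big(m+\tfrac13,\ M\big),\qquad M=\max\big\{m+\tfrac12,\ N_3+\tfrac43\big\}.$$
Exchanging the roles of nodes 1 and 2 in these three stages gives $(M,\,m+\frac13)$. By (21), both budgets are at least $m+\frac13$, and their sum is at least $m+\frac13+M$. So time-sharing between the two versions fits within $(q_1,q_2)$.

In both cases, every description depends only on its sender's source and that sender's earlier descriptions. The code is therefore non-interactive, which completes the proof of Theorem 1. ∎

## References

[1] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

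[2] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," arXiv:0908.3512.

[3] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder II: General sources," *Inf. Control*, vol. 38, 1978.

[4] L. Rey Vega, P. Piantanida and A. O. Hero III, "The three-terminal interactive lossy source coding problem," arXiv:1502.01359.

[5] H. H. Permuter, Y. Steinberg and T. Weissman, "Two-way source coding with a helper," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] Y.-K. Chia, H. H. Permuter and T. Weissman, "Cascade, triangular and two way source coding with degraded side information at the second user," arXiv:1010.3726.

[7] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[8] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

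[9] V. Prabhakaran, K. Ramchandran and D. Tse, "On the role of interaction between sensors in the CEO problem," *Proc. Allerton Conf.*, 2004.

[10] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[11] M. A. Maddah-Ali and D. Tse, "Interference neutralization in distributed lossy source coding," *Proc. IEEE ISIT*, 2010.

[12] A. B. Wagner, "On distributed compression of linear functions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[14] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[15] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

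[16] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[17] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] R. Zamir and T. Berger, "Multiterminal source coding with high resolution," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[19] A. H. Kaspi, "Rate-distortion function when side-information may be present at the decoder," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[20] E. Perron, S. Diggavi and E. Telatar, "On the role of encoder side-information in source coding for multiple decoders," *Proc. IEEE ISIT*, 2006.

[21] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[22] M. Gastpar, "The Wyner–Ziv problem with multiple sources," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

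[23] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.
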